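\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\princ}{\textnormal{\textsc{Principal}}}
\newcommand{\opt}{\textnormal{\textsc{Opt}}}
\newcommand{\gsp}{\Gamma_{\mathrm{single}}}
\newcommand{\gall}{\Gamma_{\mathrm{all}}}

\begin{document}

\title{The Value of Competition in Multi-Agent Delegated Search}
\author{Claude}
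\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{principal} delegates a search to $k$ symmetric \emph{agents}, each of whom privately samples independent solutions and is rewarded only if one of them is adopted. Bechtel and Dughmi showed that a threshold tuned to the distributions secures a $1-O(\ln k/k)$ fraction of the first-best utility, and that this guarantee makes no use of competition among the agents. We ask what competition achieves on its own, when the principal sets no threshold and simply takes the best proposal.

Suppose that the agents' utilities for their solutions are positive and within a factor $H>1$ of each other. We prove that every Bayes--Nash equilibrium then gives the principal a $(1-1/k)H^{-1/(k-1)}$ fraction of the first-best, and that this is tight for every $k\ge2$ and $H$. For $H\le k$, no deterministic single-proposal mechanism has a smaller worst-case loss to first order as $k$ grows, even with knowledge of the distributions. Precisely, the optimal loss for that class is $(1-o(1))(1+\ln\min\{H,k\})/k$. For arbitrary randomized mechanisms, we show that it is $(1+O(1/k))\bigl(1-\frac{\ln H}{H-1}\bigr)/k$.
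\end{abstract}

\section{Introduction}

A horse, the saying goes, runs fastest when it has others to outpace. Much of the practice of delegation rests on this belief. A \emph{principal} who distrusts the judgment of any one \emph{agent} often invites several, and counts on their fear of losing to keep their proposals in line. In this paper, we determine how far that fear can be counted on.

Imagine that you chair a town's committee for a new library, and that you invite designs from several architects of similar ability. The fee is fixed. Each architect sketches a few ideas in private and submits one. All of them would like the commission, but the building that would do the most for an architect's reputation need not be the one that would do the most for the town. You have never commissioned a library before, so you have no basis for announcing a minimum standard. You will look at what comes in and choose what you like best. How does the winning design compare with the best one that anybody sketched?

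This is an instance of multi-agent delegated search, introduced by Hajiaghayi, Rezaei, and Shin \cite{HRS}. A mechanism in this setting makes no payments, and is judged by the fraction it recovers of the \emph{first-best}, the principal's expected utility from the best sampled solution. The best fraction that can be guaranteed is the \emph{delegation gap}. We call one minus a fraction its \emph{loss}.

For $k$ symmetric agents, Bechtel and Dughmi \cite{BD} obtained a loss of $O(\ln k/k)$ with a threshold, and drew an unexpected lesson from it. Their guarantee holds even against adversarial agents, and on a class of instances they construct utilities that make strategic agents behave adversarially. They conclude that the gain from having many agents is largely not a gain from competition. The utilities in that construction, however, span a range that can be exponential in $k$. This raises our question: \emph{how much is competition worth by itself, and how lopsided must the agents' preferences be to cancel it?}

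\subsection{Overview of Our Model}

We use the strategic, agent-symmetric model of \cite{BD} (Definition~\ref{def:model}). Each agent has the same list of \emph{elements}, and each element independently yields an \emph{outcome} with a utility $x$ for the principal and $y$ for the agent. The elements on the list may have different distributions, and $x$ and $y$ may be correlated in any way. We assume that $y$ is positive and bounded, and scale it to lie in $(0,1]$. An instance has \emph{spread} at most $H$ if $y$ always lies in $[1/H,1]$. A small spread does not mean that interests are aligned: for every $H>1$, the agents may rank outcomes in the exact reverse of the principal's order.

Our main object is the \emph{open call} (Definition~\ref{def:single}), in which each agent proposes one outcome and the principal accepts the best proposal. The principal needs no knowledge of the distributions or of the agents' utilities. Nor does the principal need commitment, since accepting the best proposal is optimal after the fact. We compare the open call with all deterministic \emph{single-proposal mechanisms}, which may declare some outcomes unacceptable in advance, and with arbitrary randomized mechanisms.

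\subsection{Overview of Our Results}

Our main result applies to every agent-symmetric instance and every equilibrium, including mixed and asymmetric ones. The open call does at least as well, in the sense of stochastic dominance, as a principal who searches alone but notices each outcome only with probability
\[
    \Bigl(1-\frac1k\Bigr)\,y^{1/(k-1)},
\]
where $y$ is the agent's utility for that outcome (Theorem~\ref{thm:main}). Informally, competition takes the $(k-1)$-th root of an agent's reluctance. With spread at most $H$, the approximation is therefore at least
\[
    \Bigl(1-\frac1k\Bigr)H^{-1/(k-1)}\ \ge\ 1-\frac{1+\ln H}{k},
\]
and the left side is the exact worst case for all $k\ge2$ and $H>1$ (Corollary~\ref{cor:open} and Theorem~\ref{thm:single-upper}). The whole of this guarantee is due to competition. If agents ignored their rivals and proposed their favorite outcomes, the worst case would be $0$ for every $H>1$ (Remark~\ref{rem:none}).

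We then ask what the principal gains by learning the distributions and restricting the acceptable outcomes. For $H\le k$, the gain in the worst case is nothing to first order. The optimal loss of single-proposal mechanisms is
\[
    (1-o(1))\,\frac{1+\ln\min\{H,k\}}{k}
\]
as $k\to\infty$, uniformly in $H>1$ (Corollary~\ref{cor:single}). The open call attains this for $H\le k$, and the threshold mechanism of \cite{BD} attains it for $H\ge k$. Within this class of mechanisms, then, competition removes the logarithmic factor when the spread is constant, and a spread of $k$ is enough to restore it in full.

Finally, we show that the optimal loss of arbitrary randomized mechanisms, in the principal's preferred equilibrium, lies between $c(H)/(k+2)$ and $c(H)/(k-1)$, where $c(H)=1-\frac{\ln H}{H-1}$ (Theorems~\ref{thm:all-lower} and~\ref{thm:all-upper}). For fixed $H$, priors, commitment, and lotteries together reduce the worst-case loss of the open call by only a constant factor.

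\subsection{Related Work}

The theory of delegation goes back to Holmstr\"om \cite{Hol}, and the model of choosing among privately observed projects to Armstrong and Vickers \cite{AV}. Kleinberg and Kleinberg \cite{KK} began the study of approximations to the first-best and connected it to prophet inequalities. Bechtel and Dughmi \cite{BD} place the loss for $k$ symmetric agents between $1/(2k+1)$ and $O(\ln k/k)$. Our hard instances refine the pairing of a safe outcome with a rare valuable one that is used in both of these papers.

The closest results are those of Hajiaghayi et al.\ \cite{HRS} on prior-independent mechanisms. When agents see each other's outcomes, they show that accepting the best proposal yields at least the best outcome of the second-best agent. When outcomes are private, as here, they show that strongly opposed utilities can produce very bad equilibria even for symmetric agents. Their positive results for private outcomes assume that $x$ and $y$ are independent and uniform on $[0,1]$. They obtain the first-best in an \emph{approximate} equilibrium whose error tends to $1-e^{-1/2}\approx0.39$, and an approximation tending to $e^{-1/2}$ in a Bayes correlated equilibrium. Zhu et al.\ \cite{ALIGN} state a similar approximate-equilibrium result for nonnegatively correlated utilities. In the independent uniform case, our main theorem gives $(1-1/k)^2$ in \emph{every exact} equilibrium. We know of no earlier guarantee for a prior-independent mechanism with private outcomes that tends to $1$ in all equilibria.

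Braun et al.\ \cite{BHHS} used the ratio of an agent's largest and smallest utilities as a parameter in online delegation to one agent. Guo and Shmaya \cite{GS}, also with one agent, minimize regret by a lottery that gives the agent exactly the payoff of their best single proposal. We borrow this idea for our randomized mechanism, where the payoff of a single proposal is set by competition.

\section{Model}

We begin by restating the model of \cite{HRS,BD} with our normalization. Throughout, $k\ge2$, outcome spaces are Polish, and all functions are measurable.

\begin{definition}[Agent-Symmetric Delegation]\label{def:model}
There are $k$ agents, and agent $i$ owns elements $e_{i,1},\dots,e_{i,m}$. Each element $e$ has its own set of outcomes, from which it draws $V(e)$ independently of all other elements. Write $\Omega_i$ for the set of possible outcomes of agent $i$'s elements. An outcome $\omega\in\Omega_i$ is worth $x(\omega)\ge0$ to the principal and $y(\omega)\in(0,1]$ to agent $i$. For each $j$, the pair $\bigl(x(V(e_{i,j})),y(V(e_{i,j}))\bigr)$ has the same distribution for all $i$. The instance has \emph{spread} at most $H$ if $y(\omega)\ge1/H$ for all $\omega$.

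The agents know the distributions, and each observes only their own outcomes. A \emph{mechanism} receives one signal from each agent and then selects, possibly at random, at most one outcome. If its owner really observed that outcome $\omega$, the principal receives $x(\omega)$ and the owner receives $y(\omega)$. All other payoffs are $0$.
\end{definition}

An \emph{equilibrium} is a Bayes--Nash equilibrium, possibly mixed. We make no assumption on how indifferent agents act. Let $\princ$ be the principal's realized utility and let $\opt=\max_e x(V(e))$, where we assume $0<\E[\opt]<\infty$.

\subsection{Mechanisms}

\begin{definition}[Single-Proposal Mechanism and Open Call]\label{def:single}
A \emph{single-proposal mechanism} is given by acceptable sets $R_i\subseteq\Omega_i$ and a fixed tie-breaking order on elements. Each agent proposes one of their observed outcomes. The principal takes an acceptable proposal of largest $x$, if there is one, and uses the order to settle ties. The \emph{open call} is the case in which $R_i=\Omega_i$ for all $i$, with any tie-breaking order.
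\end{definition}

We write $\omega\prec\omega'$ if $x(\omega)<x(\omega')$, or if these values are equal and the tie-breaking order favors the element of $\omega'$. Outcomes of different agents are always strictly ordered. A single-proposal mechanism induces a game with independent types, finitely many actions, and bounded payoffs, and every such game has an equilibrium \cite{MW}.

For $H>1$, define the delegation gap of single-proposal mechanisms by
\[
    \gsp(k,H)=\inf_I\ \sup_{M,\sigma}\ \frac{\E[\princ]}{\E[\opt]}.
\]
Here $I$ ranges over agent-symmetric instances with $k$ agents and spread at most $H$, $M$ over single-proposal mechanisms, and $\sigma$ over equilibria of $M$. Define $\gall(k,H)$ in the same way, with $M$ ranging over all randomized mechanisms. We use no reduction from one class to the other, and the two gaps turn out to differ. We will need one earlier result.

\begin{lemma}[Corollary 4.4 of \cite{BD}]\label{lem:BD}
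Let $p\in(0,1)$ satisfy $p^k=1-p$. Every agent-symmetric instance has a single-proposal mechanism, defined by thresholds on $x$, with an equilibrium in which $\E[\princ]\ge p\E[\opt]$.
\end{lemma}

\section{The Open Call}

The difficulty in analyzing the open call is that competition can unravel. An agent who holds back a good outcome makes it safer for the others to do so, which in turn makes it safer to hold back more. We do not solve for the equilibria. Instead we combine two inequalities that hold regardless of them. The first says that few agents can be likely winners at once, however weak the proposals are.

\begin{lemma}[Few Contenders]\label{lem:few}
Let $Z_1,\dots,Z_k$ be independent random outcomes with $Z_i\in\Omega_i$. For $\omega\in\Omega_i$, let $w_i(\omega)=\prod_{l\ne i}\Pr[Z_l\prec\omega]$, and let $r_i(y)=\Pr[w_i(Z_i)<y]$. For every $y\in(0,1]$ there is an agent $i^*$ with $\prod_{l\ne i^*}r_l(y)\ge y$. Consequently,
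\[
    \frac1k\sum_{i=1}^k r_i(y)\ \ge\ \Bigl(1-\frac1k\Bigr)y^{1/(k-1)}.
\]
\end{lemma}

\begin{proof}
Let $C_i=\{\omega\in\Omega_i:w_i(\omega)\ge y\}$ and $C=\bigcup_iC_i$, so that $r_i(y)=\Pr[Z_i\notin C]$. If $C$ is empty, then every $r_i(y)$ is $1$ and we are done.

Otherwise, since outcomes are ranked by a real number and one of finitely many elements, there is a sequence $c_1\succeq c_2\succeq\cdots$ in $C$ such that no member of $C$ is ranked strictly below every $c_n$. (If $C$ has a lowest member, take a constant sequence.) Passing to a subsequence, we may assume that all $c_n$ belong to one agent $i^*$. For $l\ne i^*$, the events $\{Z_l\prec c_n\}$ decrease with $n$, and their intersection implies $Z_l\notin C$. Hence
\[
    y\le\lim_{n\to\infty}w_{i^*}(c_n)\le\prod_{l\ne i^*}r_l(y).
\]
By the AM--GM inequality, $\sum_{l\ne i^*}r_l(y)\ge(k-1)y^{1/(k-1)}$.
\end{proof}

The second inequality concerns one agent who chooses an outcome of highest score. It limits how often a bad outcome can be chosen, in terms of the chance that each element would have produced a good outcome of higher score.

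\begin{lemma}[Selection Inequality]\label{lem:selection}
Let $V_1,\dots,V_m$ be independent random outcomes. Suppose that every outcome $\omega$ has a real score $\psi(\omega)$ and is labeled good or bad. Let $S=\max_j\psi(V_j)$, let $D$ be the event that some bad $V_j$ has score $S$, and let $b_j(t)=\Pr[V_j\text{ is good and }\psi(V_j)>t]$. Then
\[
    \E\Biggl[\one_D\prod_{j=1}^m\frac1{1-b_j(S)}\Biggr]\le1.
\]
\end{lemma}

\begin{proof}
For each $j$, draw an infinite sequence $V_j^1,V_j^2,\dots$ of copies of $V_j$, with all draws independent. For a vector $n=(n_1,\dots,n_m)$ of positive integers, let $S_n=\max_j\psi(V_j^{n_j})$. Let $A_n$ be the event that
\begin{enumerate}
    \item[(a)] for some $j$, the outcome $V_j^{n_j}$ is bad and has score $S_n$; and
    \item[(b)] for every $j$ and every $r<n_j$, the outcome $V_j^r$ is good and has score greater than $S_n$.
\end{enumerate}
Conditioning on $V_1^{n_1},\dots,V_m^{n_m}$ gives $\Pr[A_n]=\E\bigl[\one_D\prod_jb_j(S)^{n_j-1}\bigr]$. Summing the geometric series, we see that the expectation in the lemma equals $\sum_n\Pr[A_n]$. It therefore suffices to show that the events $A_n$ are disjoint.

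Suppose that $A_n$ and $A_{n'}$ both occur, with $S_n\ge S_{n'}$. If $n'_j<n_j$ for some $j$, then (b) for $n$ gives $\psi(V_j^{n'_j})>S_n\ge S_{n'}$, contrary to the definition of $S_{n'}$. So $n'\ge n$ in every coordinate.

Now take $j$ as in (a) for $n$. Since $V_j^{n_j}$ is bad, (b) for $n'$ rules out $n_j<n'_j$. Thus $n'_j=n_j$, and so $S_{n'}\ge S_n$. The previous paragraph now applies with $n$ and $n'$ exchanged, and we conclude that $n=n'$.
\end{proof}

To state the main theorem, let $\theta(y)=(1-1/k)\,y^{1/(k-1)}$. After all outcomes are drawn, keep each outcome $\omega$ independently with probability $\theta(y(\omega))$. Let $\opt^\theta$ be the largest $x$-value among the kept outcomes, or $0$ if none is kept.

\begin{theorem}[Open Call Dominates Thinned Search]\label{thm:main}
For every agent-symmetric instance, every equilibrium of the open call, and every $z\ge0$,
\[
    \Pr[\princ>z]\ \ge\ \Pr[\opt^\theta>z].
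\]
\end{theorem}

\begin{proof}
Call an outcome good if its $x$-value exceeds $z$, and bad otherwise. Let $\pi_i$ be the proposal of agent $i$ and let $g_i=\Pr[\pi_i\text{ is bad}]$. The proposals are independent, so $\Pr[\princ\le z]=\prod_ig_i$. We may assume that every $g_i$ is positive.

Let $Z_1,\dots,Z_k$ be independent, with $Z_i$ distributed as $\pi_i$ conditioned on being bad, and define $w_i$ and $r_i$ as in Lemma~\ref{lem:few}. Give each $\omega\in\Omega_i$ the score
\[
    \psi_i(\omega)=y(\omega)\prod_{l\ne i}\frac{\Pr[\pi_l\prec\omega]}{g_l}.
\]
Up to a positive constant, this is agent $i$'s expected utility from proposing $\omega$. In equilibrium, therefore, $\pi_i$ almost surely has the highest score among agent $i$'s outcomes. Every good outcome is ranked above every bad one, which gives
\begin{equation}\label{eq:scores}
    \psi_i(\omega)\ge y(\omega)\ \text{ for good }\omega,
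    \qquad
    \psi_i(\omega)=y(\omega)w_i(\omega)\le w_i(\omega)\ \text{ for bad }\omega.
\end{equation}

Let $(X_j,Y_j)$ be distributed as the utility pair of an agent's $j$-th element, and let $h_j(t)=\Pr[X_j>z,\ Y_j>t]$. Apply Lemma~\ref{lem:selection} to the outcomes of agent $i$. By \eqref{eq:scores}, we have $b_j(t)\ge h_j(t)$ for all $t$. When $\pi_i$ is bad, almost surely $D$ occurs and $S=\psi_i(\pi_i)\le w_i(\pi_i)$. Since $h_j$ is nonincreasing, the lemma yields
\[
    g_i\,\E\Biggl[\prod_{j=1}^m\frac1{1-h_j(w_i(Z_i))}\Biggr]\le1.
\]
The function $u\mapsto\prod_j(1-u_j)^{-1}$ is convex on $[0,1)^m$, being the exponential of a convex function. Jensen's inequality therefore gives
\[
    g_i\le\prod_{j=1}^m(1-a_{i,j}),
    \qquad\text{where}\quad
    a_{i,j}=\E\bigl[h_j(w_i(Z_i))\bigr]=\E\bigl[\one[X_j>z]\,r_i(Y_j)\bigr].
\]

Let $a_j=\E[\one[X_j>z]\,\theta(Y_j)]$, which is the probability that an agent's $j$-th element yields an outcome that is both good and kept. By Lemma~\ref{lem:few}, $\frac1k\sum_ia_{i,j}\ge a_j$. Applying AM--GM for each $j$, we obtain
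\[
    \prod_{i=1}^kg_i\le\prod_{j=1}^m\prod_{i=1}^k(1-a_{i,j})\le\prod_{j=1}^m(1-a_j)^k=\Pr[\opt^\theta\le z].\qedhere
\]
\end{proof}

\begin{corollary}[Open Call Lower Bound]\label{cor:open}
In an agent-symmetric instance, let $\omega^*$ be the highest-ranked realized outcome. Every equilibrium of the open call satisfies
\[
    \E[\princ]\ge\Bigl(1-\frac1k\Bigr)\E\bigl[x(\omega^*)\,y(\omega^*)^{1/(k-1)}\bigr].
\]
In particular, $\E[\princ]/\E[\opt]$ is at least
\begin{enumerate}
    \item $(1-1/k)H^{-1/(k-1)}\ge1-(1+\ln H)/k$, if the spread is at most $H$;
    \item $(1-1/k)\E[Y^{1/(k-1)}]$, if the $y$-values are copies of one random variable $Y\in(0,1]$, independent of the $x$-values. For uniform $Y$, this equals $(1-1/k)^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Integrating Theorem~\ref{thm:main} over $z$ gives $\E[\princ]\ge\E[\opt^\theta]$. Given the outcomes, $\omega^*$ is kept with probability $\theta(y(\omega^*))$, which proves the general bound. The first case uses $H^{-1/(k-1)}\ge1-\frac{\ln H}{k-1}$. In the second case, the element of $\omega^*$ is determined by the $x$-values, so $y(\omega^*)$ is a copy of $Y$ independent of $x(\omega^*)$.
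\end{proof}

Note that the general bound involves the agents' utilities only at the first-best outcome. Outcomes that agents value very little do no harm unless the principal wants them.

\begin{remark}
The same proof gives two variants of Theorem~\ref{thm:main}.

First, suppose that the $x$-values are atomless and that the equilibrium is symmetric, in the sense that the $x(\pi_i)$ are identically distributed. Then $w_i(Z_i)$ is the $(k-1)$-th power of a uniform variable, so $r_i(y)=y^{1/(k-1)}$ and the factor $1-1/k$ can be dropped.

Second, suppose only that the agents fall into groups, with symmetry inside each group. By the product inequality of Lemma~\ref{lem:few}, a group of size $n\ge2$ has $n-1$ members whose values $r_l(y)$ multiply to at least $y$. Applying AM--GM within each group proves the theorem with that group's outcomes kept with probability $(1-1/n)y^{1/(n-1)}$, and with the outcomes of singleton groups discarded.
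\end{remark}

\section{Single-Proposal Mechanisms}

We now show that Corollary~\ref{cor:open} is tight, and that restricting the acceptable outcomes cannot improve much on it when $H$ is small compared with $k$. One family of instances does both. Write
\[
    \lambda(k,H)=1-\Bigl(1-\frac1k\Bigr)H^{-1/(k-1)}.
\]

\begin{theorem}[Single-Proposal Upper Bound]\label{thm:single-upper}
Let $k\ge2$ and $H>1$.
\begin{enumerate}
    \item For every $\eta>0$, there is an agent-symmetric instance of spread at most $H$ on which every equilibrium of the open call has $\E[\princ]\le(1-\lambda(k,H)+\eta)\E[\opt]$.
    \item $\displaystyle 1-\gsp(k,H)\ge\frac{\lambda(k,H)}{1+2H/k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $t$ with $H^{-1/(k-1)}<t<1$, and fix $a>0$. Let $\varepsilon>0$ be small enough that $(t(1-\varepsilon))^{k-1}>1/H$ and $1/(k\varepsilon)>2a$. Each agent has two elements.
\begin{itemize}
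    \item The first always has $y=1$. It is \emph{medium}, with $x=2a$, with probability $1-t$. Otherwise it is \emph{low}, with $x=a$.
    \item The second always has $y=1/H$. It is \emph{high}, with $x=1/(k\varepsilon)$, with probability $\varepsilon$. Otherwise it has $x=0$.
\end{itemize}
As $\varepsilon\to0$, the first-best $\E[\opt]$ tends to $W=1+a(2-t^k)$.

Take any single-proposal mechanism and any equilibrium. Let $n$ be the number of agents whose medium outcome is acceptable. Let $\ell=1$ if some agent's low outcome is acceptable, and $\ell=0$ otherwise. If $\ell=1$, let $i^*$ own the highest-ranked acceptable low outcome.

With probability $(t(1-\varepsilon))^{k-1}>1/H$, none of a given agent's rivals has a medium or high outcome. In that event an acceptable medium proposal wins, and so does the low proposal of $i^*$. These proposals thus give their owners expected utility greater than $1/H$, while a high proposal gives at most $1/H$. An agent holding one of them never proposes a high outcome. It follows that high outcomes contribute at most $1-n(1-t)/k-\ell t/k$ to $\E[\princ]$.

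An acceptable medium outcome is realized with probability $1-t^n$, so first elements contribute at most $2a(1-t^n)+\ell at^n$. In total,
\begin{equation}\label{eq:f}
    \E[\princ]\le f(n,\ell):=1+2a-\frac{n(1-t)}k-\frac{\ell t}k-(2-\ell)at^n.
\end{equation}
Observe that $f(k,1)=W-\lambda_t$, where $\lambda_t=1-(1-1/k)t$, and that $\lambda_t\to\lambda(k,H)$ as $t\to H^{-1/(k-1)}$.

The open call has $n=k$ and $\ell=1$. Taking $t$ close to $H^{-1/(k-1)}$, then $a$ small, and then $\varepsilon$ small proves the first claim.

For the second claim, set $a=1/(kt^{k-1})$. Then
\begin{align*}
    f(n,1)-f(n,0)&=at^n-t/k\ge0 &&\text{for }n\le k,\\
    f(n+1,1)-f(n,1)&=(1-t)(at^n-1/k)\ge0 &&\text{for }n\le k-1.
\end{align*}
So \eqref{eq:f} is largest at $(k,1)$. Letting $\varepsilon\to0$ gives $1-\gsp(k,H)\ge\lambda_t/W\ge\lambda_t/(1+2a)$. Finally, let $t\to H^{-1/(k-1)}$, so that $a\to H/k$.
\end{proof}

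The instance accounts for both factors in $(1-1/k)H^{-1/(k-1)}$. The one agent favored by the tie-breaking order always feels safe enough to hold back a high outcome. Each of the others feels safe with probability about $1-H^{-1/(k-1)}$.

\begin{remark}\label{rem:none}
Suppose that the agents in this instance disregarded their chances of winning and proposed their favorite outcomes. The open call would then yield at most $2a$, against a first-best of about $1$. Since $a$ is arbitrary, the open call has no positive guarantee without competition, for any $H>1$.
\end{remark}

Combining these bounds with Lemma~\ref{lem:BD} determines the loss of single-proposal mechanisms to first order. The calculation is in Appendix~\ref{app:single}.

\begin{corollary}[Single-Proposal Gap]\label{cor:single}
There is a sequence $\eta_k\to0$ such that, for all $k\ge2$ and $H>1$,
\[
    (1-\eta_k)\,\frac{1+\ln\min\{H,k\}}k\ \le\ 1-\gsp(k,H)\ \le\ \frac{1+\ln\min\{H,k\}}k.
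\]
The right-hand bound is achieved by the open call if $H\le k$, and by thresholds if $H\ge k$.
\end{corollary}

\section{Randomized Mechanisms}

In the open call, an agent who slightly prefers a weaker proposal withholds the stronger one entirely. A lottery can give the agent the same expected utility at a smaller cost to the principal, as in the single-agent mechanism of Guo and Shmaya \cite{GS}. We show that this is, to first order, the best that the principal can do. Let
\[
    \delta(k,H)=\int_0^1\frac{(Hv^{k-1}-1)^+}{H-1}\,dv
    \qquad\text{and}\qquad
    c(H)=1-\frac{\ln H}{H-1}.
\]
Writing $s=H^{-1/(k-1)}$, we verify in Appendix~\ref{app:delta} that
\begin{equation}\label{eq:delta}
    \delta(k,H)=\frac{(H-s)/k-(1-s)}{H-1}
    \qquad\text{and}\qquad
    \frac{c(H)}k\le\delta(k,H)\le\frac{c(H)}{k-1}.
\end{equation}

To avoid ties, attach to each element an independent uniform \emph{tag} in $[0,1]$. The \emph{tagged value} of an outcome is the pair consisting of its $x$-value and its element's tag, and such pairs are compared lexicographically. Let $T$ be distributed as the largest tagged value among one agent's true outcomes. The \emph{quantile} of a tagged value $\tau$ is $u(\tau)=\Pr[T<\tau]$. Independent copies of $T$ almost surely differ, so $\E[u(T)^n]=1/(n+1)$ for every $n$, and hence $u(T)$ is uniform on $[0,1]$.

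\begin{definition}[Compensated Call]
Each agent reports an outcome for each of their elements, and the principal then draws the tags. The agent whose report contains the largest tagged value wins. Let $\omega$ be the outcome with this tagged value, with quantile $u$ and agent utility $y$.

Among the winner's reported outcomes, let $\omega'$, with quantile $u'$ and agent utility $y'$, maximize $y'(u')^{k-1}$. Choose $\omega'=\omega$ if possible, and in that case select $\omega$. Otherwise, select $\omega'$ with probability
\[
    \beta=\frac{qy'-y}{y'-y},\qquad\text{where }q=(u'/u)^{k-1},
\]
and select $\omega$ with probability $1-\beta$.
\end{definition}

If $\omega'\ne\omega$, then $y'(u')^{k-1}>yu^{k-1}$ and $u'\le u$. Thus $u>0$, $y'>y$, and $0<\beta\le q\le1$, so the mechanism is well defined. Unlike the open call, it uses both the distributions and the agents' utilities.

\begin{theorem}[Randomized Lower Bound]\label{thm:all-lower}
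On every agent-symmetric instance of spread at most $H$, truthful reporting is an equilibrium of the compensated call, and it yields $\E[\princ]\ge(1-\delta(k,H))\E[\opt]$. Hence $1-\gall(k,H)\le c(H)/(k-1)$.
\end{theorem}

\begin{proof}
We first check incentives. Fix an agent, condition on their outcomes and tags, and suppose that the others are truthful. Let $U^*$ be the maximum, over the agent's true outcomes, of the agent's utility times the $(k-1)$-th power of the quantile. Any report determines $\omega$ and $\omega'$ as in the definition, and wins with probability $u^{k-1}$. If both outcomes are genuine, the agent's expected utility is $y'(u')^{k-1}$. This is immediate when $\omega'=\omega$, and otherwise follows from $\beta y'+(1-\beta)y=qy'$. This quantity is at most $U^*$, with equality for the truthful report. If only $\omega$ is genuine, the expected utility is at most $yu^{k-1}\le U^*$. If only $\omega'$ is genuine, it is $\beta y'u^{k-1}\le y'(u')^{k-1}\le U^*$. If neither is genuine, it is $0$. So truthful reporting is a best response.

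We now bound the probability that the first-best outcome is replaced. Condition on the event that $e_{i,j}$ has the largest tagged value overall, and on that value $\tau$. Almost surely $u=u(\tau)>0$. Let $U'$ be the largest quantile among the other elements of agent $i$, or $0$ if there are none. We claim that
\begin{equation}\label{eq:second}
    \Pr[U'\le vu]\ge v\qquad\text{for all }v\in[0,1)
\end{equation}
under this conditioning.

To see this, let $T_l$ be an unconditioned copy of the tagged value of $e_{i,l}$, and put $F_l=\Pr[u(T_l)\le vu]$ and $G_l=\Pr[T_l<\tau]$. Then $\prod_lF_l=vu$ because $u(T)$ is uniform, and $\prod_lG_l=u$ by definition. Also, $u(T_l)\le vu$ implies $T_l<\tau$, so $F_l\le G_l$. Under the conditioning, the other elements are independent and each is conditioned to lie below $\tau$. The probability in \eqref{eq:second} is therefore
\[
    \prod_{l\ne j}\frac{F_l}{G_l}\ge\prod_{l}\frac{F_l}{G_l}=v.
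\]

When $\omega'\ne\omega$, we have $1<y'/y\le H$, and so
\[
    \beta=q-\frac{1-q}{y'/y-1}\le\frac{Hq-1}{H-1}\le\frac{\bigl(H(U'/u)^{k-1}-1\bigr)^+}{H-1}.
\]
By \eqref{eq:second}, $U'/u$ is stochastically dominated by a uniform variable. The conditional probability of replacing the first-best outcome is thus at most $\delta(k,H)$. Since $\tau$ determines $\opt$, the approximation follows, and \eqref{eq:delta} gives the last statement.
\end{proof}

\begin{theorem}[Randomized Upper Bound]\label{thm:all-upper}
For all $k\ge2$ and $H>1$, we have $1-\gall(k,H)\ge c(H)/(k+2)$.
\end{theorem}

\begin{proof}
Let $s=H^{-1/(k-1)}$ and $a=\frac{H}{k(H-1)}$, and let $\varepsilon>0$ be small. Each agent has two elements. With probability $1-s$, the first yields a \emph{medium} outcome with $(x,y)=(a,1)$. With probability $\varepsilon$, the second yields a \emph{high} outcome with $(x,y)=(1/(k\varepsilon),1/H)$. Otherwise, each yields an outcome with $(x,y)=(0,1/H)$. Since $Hs^k=s$, as $\varepsilon\to0$ the first-best tends to
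\[
    W=1+a(1-s^k)=1+\frac{H-s}{k(H-1)}.
\]

Fix any mechanism and equilibrium. Let $q_i$ be the probability that agent $i$'s medium outcome is selected, given that the agent has a medium outcome and no high one. Let $\alpha_i$ be the probability that their high outcome is selected, given that they have both. An agent with both has expected utility at most $\alpha_i/H+1-\alpha_i$, and can secure at least $q_i$ by signaling as if the high outcome were absent. Therefore
\[
    \alpha_i\le\frac{H}{H-1}(1-q_i)=ka(1-q_i).
\]
The principal's expected utility from the outcomes of agent $i$ is then at most
\[
    a(1-s)q_i+a\varepsilon+\frac{s+(1-s)\alpha_i}k\le a(1-s)+\frac sk+a\varepsilon.
\]
Summing over the agents and using \eqref{eq:delta},
\[
    \E[\princ]\le1+\frac{1-s}{H-1}+ka\varepsilon=W-\delta(k,H)+ka\varepsilon.
\]
Since $1-s\le1-1/H\le H-1$, we have $W\le1+2/k$. Letting $\varepsilon\to0$ gives
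\[
    1-\gall(k,H)\ge\frac{\delta(k,H)}{1+2/k}\ge\frac{c(H)}{k+2}.\qedhere
\]
\end{proof}

\section{Conclusion and Open Questions}

For symmetric agents with a fixed spread $H>1$, competition alone holds the principal's loss to $(1+\ln H)/k$. To first order in the worst case, restricting the acceptable proposals does no better, while the best randomized mechanism replaces $1+\ln H$ by $1-\frac{\ln H}{H-1}$. Several questions remain.
\begin{enumerate}
    \item Does Theorem~\ref{thm:main} extend to the shuffled model of \cite{BD}, in which a common pool of elements is dealt out at random? There an agent's elements carry information about their rivals, whereas our proof needs independent proposals.
    \item What are $\gsp(k,H)$ and $\gall(k,H)$ exactly for small $k$?
    \item When $y$ is independent of $x$, can boundedness of $y$ be replaced by a moment condition?
    \item What is the counterpart of $y^{1/(k-1)}$ when the principal accepts several proposals, or when agents must pay to sample their elements?
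\end{enumerate}

\appendix
\section{Appendix}

\subsection{The Single-Proposal Gap}\label{app:single}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
The open call loses at most $(1+\ln H)/k$ by Corollary~\ref{cor:open}. The mechanism of Lemma~\ref{lem:BD} loses at most $1-p$. We have $1-p\le(1+\ln k)/k$, since otherwise $1-p=p^k\le e^{-k(1-p)}<1/k$, a contradiction. This proves the right-hand inequality.

For the left-hand inequality, take $\eta_2=1$ and assume $k\ge3$. Let $h=\min\{H,k/\ln k\}>1$ and $v=\frac{\ln h}{k-1}\le\frac{\ln k}{k-1}$. From $1-e^{-v}\ge v(1-v)$ we get
\[
    k\lambda(k,h)=1+(k-1)(1-e^{-v})\ge(1+\ln h)\Bigl(1-\frac{\ln k}{k-1}\Bigr).
\]
Whether $h=H$ or $h=k/\ln k$, we also have
\[
    1+\ln h\ge\bigl(1+\ln\min\{H,k\}\bigr)\Bigl(1-\frac{\ln\ln k}{1+\ln k}\Bigr).
\]
An instance of spread at most $h$ has spread at most $H$, so Theorem~\ref{thm:single-upper} gives
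\[
    1-\gsp(k,H)\ge\frac{\lambda(k,h)}{1+2h/k}\ge\frac{\lambda(k,h)}{1+2/\ln k}.
\]
The three displays together prove the claim with $\eta_k=O(\ln\ln k/\ln k)$.
\end{proof}

\subsection{The Loss of the Compensated Call}\label{app:delta}

\begin{proof}[Proof of \eqref{eq:delta}]
The integrand defining $\delta(k,H)$ is positive exactly when $v>s$. Using $Hs^k=s$,
\[
    (H-1)\,\delta(k,H)=\frac{H(1-s^k)}k-(1-s)=\frac{H-s}k-(1-s)=\frac{H-1-(k-1)(1-s)}k.
\]
Since $(k-1)(1-s)\le\ln H$, it follows that $\delta(k,H)\ge c(H)/k$. For the other direction, substitute $q=v^{k-1}$ and use $q^{1/(k-1)}\le1$ to get
\[
    \delta(k,H)=\frac1{k-1}\int_{1/H}^1\frac{Hq-1}{H-1}\cdot\frac{q^{1/(k-1)}}q\,dq
    \le\frac{H-1-\ln H}{(k-1)(H-1)}=\frac{c(H)}{k-1}.\qedhere
\]
\end{proof}

\end{document}
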